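\documentclass[10pt]{article}

\usepackage[a4paper,left=35mm,right=35mm,top=34mm,bottom=34mm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amsthm,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\hc}{{\mathsf H}}
\newcommand{\tr}{{\mathsf T}}

\title{Asynchronous alternating iterations for general non-Hermitian linear systems with unknown time-varying delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent An asynchronous alternating method is constructed for arbitrary nonsingular linear systems, with no $\mathsf H$-matrix, symmetry or definiteness assumption. The processes read a common clock and restart from a time average every $T$ ticks. They never wait, know nothing about the delays, and send $O(\log T)$ interface vectors per message. Whatever the delays and message losses, the interface residual never increases from one restart to the next. In every cycle whose delays are at most $T/2$, it contracts at a rate governed by a condition number $\Lambda$, in which each unknown is weighted by the delays that actually occurred on its links during that cycle. If $\Lambda\le\Lambda_*$ in each cycle, a suitable $T$ gives accuracy $\varepsilon$ in time $O(\Lambda_*\sqrt{\log\Lambda_*}\,\log(1/\varepsilon))$, and a parameter-free sequence of cycle lengths costs one more logarithmic factor. For small $\varepsilon$ and networks of sufficient diameter, every deterministic distributed method needs time of order $\Lambda_*\log(1/\varepsilon)$ in the worst case. Applications are given to positive definite systems with a factorized Hermitian part, and to a three-dimensional convection-diffusion problem, for which the time depends on a cubic mean of the link delays instead of their maximum.
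\end{abstract}

\section{Introduction}

This paper is concerned with the parallel solution of a large sparse nonsingular system
\begin{equation}\label{eq:ls}
Ax=b,\qquad A\in\mathbb C^{n\times n},\quad b\in\mathbb C^n.
\end{equation}
Write $A=H+S$ with $H$ Hermitian and $S$ skew-Hermitian. The Hermitian and skew-Hermitian splitting (HSS) method~\cite{BGN} alternates between solves with $\alpha I+H$ and $\alpha I+S$, in the manner of Peaceman and Rachford~\cite{PR}. If $H$ is positive definite, it converges for every $\alpha>0$, and a good shift gives an iteration count of order $\sqrt{\kappa(H)}$, where $\kappa$ is the condition number. Krylov methods such as GMRES~\cite{SS} apply to every nonsingular matrix. On a parallel machine, both kinds of method advance at the pace of the slowest process or link.

Asynchronous iterations~\cite{CM,Baudet,BT} remove this dependence by letting each process use whatever data have reached it. Gbikpi-Benissan, Zou and Magoul\`es~\cite{GZM} introduced asynchronous alternating iterations. They proved convergence under a spectral radius condition on entrywise absolute values, which holds for suitable splittings of $\mathsf H$-matrices, and they measured large gains over HSS and GMRES. Their variant keeps only the diagonals of $\alpha I+H$ and $\alpha I+S$, and its theory retains neither the scope of HSS nor its square-root rate. This raises the question of whether a method that never waits can have the scope and the speed of the synchronous ones, when the delays are unknown and keep changing.

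Partial answers are known. For symmetric positive definite matrices and bounded delays, convergence is obtained by damping~\cite{BT} or by randomization~\cite{ADG,CarsonMa}. For convex problems, step sizes can be adapted to measured delays~\cite{WMFJ}. These rates are not accelerated. General systems are solved asynchronously in~\cite{LMM}, but every process stores and sends a vector of full length $n$. Acceleration is obtained in~\cite{DREAM} for one fixed and known delay. The directed transmission method~\cite{WY} converges on suitably decomposed symmetric positive definite systems for all constant link delays. Closest in aim is the work of Even, Hendrikx and Massouli\'e~\cite{EHM} on averaging and decentralized optimization. Their rate is a delay-weighted spectral gap, so that it is not dictated by the slowest link. It is not accelerated, and the parameters are tuned to a known delay bound for each link.

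We construct a restarted alternating method that applies to every system~\eqref{eq:ls} and uses no information on the delays. Its interface residual $r$ satisfies $\|b-Ax\|\le\|A\|\,\|r\|$, and $\|r\|$ does not increase over a cycle in any execution. If the cycle lasts $T=2^L$ ticks and its delays are at most $T/2$, then
\begin{equation}\label{eq:intro}
\|r^{\rm new}\|^2\le\Bigl(1-\frac{1}{6+780\,L\Lambda^2/T^2}\Bigr)\|r^{\rm old}\|^2,
\qquad \Lambda\le\tau_{\max}+2\|A\|\,\|D_\tau A^{-1}\|.
\end{equation}
Here $\tau_{\max}$ is the largest delay in the cycle, and the diagonal matrix $D_\tau$ weights each unknown by the delays suffered in that cycle by the links that carry it. With equal delays and boundedly many links per unknown, the resulting time is of order $\kappa(A)$ delays up to logarithms, as for conjugate gradients on the normal equations. With unequal delays it can be far smaller than $\kappa(A)\tau_{\max}$, and the slow links may change from one cycle to the next. A lower bound shows that the dependence on $\Lambda$ is optimal in the worst case up to a factor $\sqrt{\log\Lambda}$.

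The method needs a common clock, exact local least-squares solves, and messages of $L+1$ interface vectors. Convergence is proved for large classes of unbounded delays, but not for all those that the classical theory allows for $\mathsf H$-matrices.

Several ingredients are borrowed. The exchange of reflected waves, which keeps a system stable under constant delays, comes from~\cite{AS,WY}. Weighted messages come from push-sum~\cite{KDG}, and their transmission as running totals from~\cite{HVD}. Restarting from an average is a known way to accelerate primal-dual methods~\cite{AHLL}. The new device is to divide the residual of each link among channels that circulate at all dyadic speeds simultaneously. No channel can create energy, and one of them turns out afterwards to have had the right speed.

Section~\ref{sec:pre} describes the distributed system and the model of asynchrony. Section~\ref{sec:conv} contains the method, its analysis and the lower bound. Section~\ref{sec:impl} discusses the implementation, Section~\ref{sec:app} returns to the setting of HSS, and Section~\ref{sec:con} concludes.

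\section{Generalities}\label{sec:pre}

\subsection{Distributed system and weighted condition number}

Norms without a subscript are Euclidean or spectral. It will be useful to allow redundant equations, so we only assume that $A$ has full column rank and that $Ax^*=b$ for some $x^*$. We write $A^+$ for the pseudo-inverse and $\kappa(A):=\|A\|\,\|A^+\|$.

Unknowns and equations are distributed over $m$ processes, which gives blocks $x^{(s)}$, $b^{(s)}$ and $A^{(s,q)}$. Two distinct processes $s$ and $q$ are neighbors, and $\{s,q\}$ is a \emph{link}, if $A^{(s,q)}\ne0$ or $A^{(q,s)}\ne0$. We assume that there is at least one link. Write $A^{(s,q)}=\widehat A^{(s,q)}R^{(s,q)}$, where $R^{(s,q)}$ selects the entries of $x^{(q)}$ that correspond to nonzero columns of $A^{(s,q)}$. Process $s$ keeps a copy $\xi^{(s,q)}$ of these entries. Its local vector $z^{(s)}$ consists of $x^{(s)}$ and these copies, and is kept in the affine space $Z^{(s)}$ defined by
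\begin{equation}\label{eq:local}
A^{(s,s)}x^{(s)}+\sum_{q\ne s}\widehat A^{(s,q)}\xi^{(s,q)}=b^{(s)}.
\end{equation}
Let $Z_0^{(s)}$ be the linear space obtained with $b^{(s)}=0$, and put $Z:=\prod_sZ^{(s)}$ and $Z_0:=\prod_sZ_0^{(s)}$. For a link $e=\{s,q\}$ with $s<q$, set
\[
B^{(s,q)}z^{(s)}:=\begin{bmatrix}\xi^{(s,q)}\\-R^{(q,s)}x^{(s)}\end{bmatrix},
\qquad
B^{(q,s)}z^{(q)}:=\begin{bmatrix}-R^{(s,q)}x^{(q)}\\ \xi^{(q,s)}\end{bmatrix},
\]
\[
r_e(z):=B^{(s,q)}z^{(s)}+B^{(q,s)}z^{(q)},
\qquad
r_e^-(z):=B^{(s,q)}z^{(s)}-B^{(q,s)}z^{(q)}.
\]
The \emph{interface residual} $r(z):=(r_e(z))_e$ lists the differences between the copies and the originals. It is linear in $z$, and it vanishes at the point $z^*\in Z$ made of $x^*$ and exact copies.

\begin{definition}\label{def:lambda}
Let $\tau=(\tau_e)$ assign a nonnegative number to each link, and let $\tau_{\max}:=\max_e\tau_e$. Let $D_\tau\ge0$ be the diagonal matrix such that $(D_\tau)_{i,i}^2$ is the sum of $\tau_e^2$ over the links $e$ joining the owner of $x_i$ to a process that holds a copy of $x_i$. We set
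\[
\Lambda(\tau):=\tau_{\max}+2\beta\,\|D_\tau A^+\|,
\qquad
\beta:=\max_s\bigl\|[A^{(s,q)}]_{q\ne s}\bigr\|\le\|A\|.
\]
\end{definition}

The function $\Lambda$ is nondecreasing and positively homogeneous. If each unknown has at most $\Delta$ copies, then
\begin{equation}\label{eq:crude}
\Lambda(\tau)\le\tau_{\max}\bigl(1+2\sqrt\Delta\,\kappa(A)\bigr).
\end{equation}

\begin{lemma}\label{lem:basic}
For $z\in Z$, we have $\|b-Ax\|\le\beta\|r(z)\|$. The map $r$ is injective on $Z_0$, and
\[
\sum_e\tau_e^2\,\|r_e^-(v)\|^2\le\Lambda(\tau)^2\,\|r(v)\|^2\qquad\forall v\in Z_0.
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:local}, $(b-Ax)^{(s)}=\sum_{q\ne s}\widehat A^{(s,q)}(\xi^{(s,q)}-R^{(s,q)}x^{(q)})$, which gives the first claim. Let now $v\in Z_0$ have components $x$ and $\xi$. The same identity gives $\|Ax\|\le\beta\|r(v)\|$. Hence $r(v)=0$ implies $x=0$, and then $\xi=0$. Up to sign, the blocks of $r_e^-(v)$ are the vectors
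\[
\bigl(\xi^{(s,q)}-R^{(s,q)}x^{(q)}\bigr)+2R^{(s,q)}x^{(q)}.
\]
Therefore $(\sum_e\tau_e^2\|r_e^-(v)\|^2)^{1/2}\le\tau_{\max}\|r(v)\|+2\|D_\tau x\|$, and it remains to write $D_\tau x=D_\tau A^+Ax$.
\end{proof}

\subsection{Asynchronous iterations}

In the classical model, an arbitrary set $\Omega_k$ of processes is active at step $k$, and an active process $s$ uses the data that $q$ produced at an earlier step $\delta_s(q,k)$. For componentwise updates, the iteration defined by a splitting $A=M-N$ converges under all admissible choices exactly when $\rho(|M^{-1}N|)<1$~\cite{CM}. We keep this description, with $k$ now read on a clock. The unit of the clock is called a tick, and time is divided into consecutive cycles. Inside a cycle, ticks are counted from its beginning.

\begin{definition}\label{def:exec}
An \emph{execution} of a cycle of length $T=2^L$, $L\ge1$, is given by the following data.
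\begin{itemize}
\item Each process $s$ has a set of instants in $\{0,\ldots,T\}$ containing $0$ and $T$. At each of them it posts a message, stamped with that instant, to each neighbor. At each instant $k>0$, it first performs an update. We write $k^-$ for its preceding instant.
\item For each neighbor $q$, update $k$ of $s$ uses the message of $q$ stamped $\delta_s(q,k)\le k^-$. The value $\delta_s(q,k)=-1$ means that no message of the current cycle is available. The function $\delta_s(q,\cdot)$ is nondecreasing.
\end{itemize}
The \emph{delay} $\tau_e\ge1$ of a link $e$ in this cycle is the largest value of
\[
k-\max\{\delta_s(q,k),0\}
\]
over both orderings $(s,q)$ of $e$ and all updates $k$ of $s$. The link is \emph{late} if $\tau_e>T/2$.
\end{definition}

No other restriction is imposed. Messages may be skipped or lost, and the execution may be chosen by an adversary who sees all the data. Since $\delta_s(q,k)\le k^-$, the delay $\tau_e$ accounts for slow processes as well as slow transmissions. The instants $0$ and $T$ are not barriers: a process that misses the end of a cycle performs its update $T$ afterwards (see Section~\ref{sec:impl}).

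\section{Asynchronous alternating iterations}\label{sec:conv}

\subsection{Computational scheme}\label{sec:scheme}

A \emph{parcel} is a pair $(w,u)$ made of a weight $w\ge0$ and a vector value $u$. Its content is $wu$, and its energy is $w\|u\|^2$. Parcels are \emph{merged} by adding their weights and adding their contents. By convexity, merging does not increase the total energy.

A cycle starts from a point $z^0\in Z$, with $r^0:=r(z^0)$. For each neighbor, process $s$ has buffers numbered $0,\ldots,L$. Each buffer holds one parcel, of weight zero at first. Buffer $0$ is private. For $j\ge1$, the buffers $j$ at the two ends of a link exchange parcels through \emph{channel} $j$, whose nominal speed is
\[
\nu_j:=\frac{2^{-j}}{4L}.
\]
Every message from $s$ to $q$ contains $B^{(s,q)}z^{(s),0}$ and, for each channel, the total weight and the total content that $s$ has emitted towards $q$ since the cycle began. Update $k$ of process $s$ has four steps.

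\begin{enumerate}
\item \emph{Reception.} Consider each link $e=\{s,q\}$ with $\delta_s(q,k)\ge0$. If this is the first message from $q$ used in the cycle, compute $r_e^0$ and place the \emph{initial parcels}
\[
\bigl(\tfrac14,\,r_e^0\bigr)\ \text{ in buffer }0,
\qquad
\bigl(\tfrac1{4L},\,r_e^0\bigr)\ \text{ in each buffer }j\ge1.
\]
Then merge into each buffer $j\ge1$ all parcels emitted by $q$ on channel $j$ up to instant $\delta_s(q,k)$ and not merged before. This only requires the difference of two running totals.

\item \emph{Withdrawal.} For each neighbor $q$, let $(w_j,u_j)$ be the parcel in buffer $j$, and set
\[
a_0:=w_0,\qquad a_j:=\min\{w_j,\,(k-k^-)\nu_j\}\quad(j\ge1),
\]
\[
a^{(s,q)}:=\sum_{j=0}^La_j,\qquad g^{(s,q)}:=\sum_{j=0}^La_ju_j.
\]
Note that $a^{(s,q)}=0$ exactly when $\delta_s(q,k)=-1$.

\item \emph{Local solution.} Call $d\in Z_0^{(s)}$ \emph{admissible} if $B^{(s,q)}d=0$ whenever $a^{(s,q)}=0$. Find the admissible $d$ that minimizes
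\begin{equation}\label{eq:lsq}
\sum_{q:\,a^{(s,q)}>0}\frac{\|g^{(s,q)}-B^{(s,q)}d\|^2}{a^{(s,q)}},
\end{equation}
and, for the same $q$, put $f^{(s,q)}:=(g^{(s,q)}-B^{(s,q)}d)/a^{(s,q)}$.

\item \emph{Reflection.} Replace $z^{(s)}$ by $z^{(s)}-2d$. For each $q$ with $a^{(s,q)}>0$ and each $j$, remove the parcel $(a_j,u_j)$ from buffer $j$ and turn it into
\[
\bigl(a_j,\ 2f^{(s,q)}-u_j\bigr).
\]
For $j=0$ the new parcel returns to buffer $0$. For $j\ge1$ it is emitted towards $q$ on channel $j$.
\end{enumerate}

The minimizer in step 3 is unique, by the injectivity in Lemma~\ref{lem:basic}. It satisfies the normal equations
\begin{equation}\label{eq:normal}
\sum_{q:\,a^{(s,q)}>0}\bigl(f^{(s,q)}\bigr)^\hc B^{(s,q)}v^{(s)}=0\qquad\text{for every admissible }v^{(s)}.
\end{equation}
Let $z^{(s)}(t)$ be the piecewise affine function that interpolates the successive values of $z^{(s)}$ at the instants of $s$. The result of the cycle, from which the next one starts, is
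\begin{equation}\label{eq:avg}
\bar z:=\frac1T\int_0^Tz(t)\,dt\ \in Z,\qquad \bar r:=r(\bar z).
\end{equation}
Each process computes its part of $\bar z$ alone. Buffers and messages of a finished cycle are discarded.

\begin{remark}
Suppose that there were no private buffer and a single channel, entirely exchanged at every tick. The values would then be multiplied alternately by two reflections, a local one in step 4 and the swap of the two ends of each link. This is a Peaceman--Rachford iteration, as HSS is.
\end{remark}

\subsection{Convergence conditions}

The main result is Theorem~\ref{theo:main}, for which we know no earlier counterpart. It rests on an energy inequality valid in all executions (Lemma~\ref{lem:energy}) and on the existence of a steadily running channel on each link that is not late (Lemma~\ref{lem:steady}). Proposition~\ref{prop:test} combines them.

We replay the execution in a continuous time $t\in[0,T]$. All initial parcels are deemed to exist from $t=0$, and to wait until they are placed in a buffer. Step 1 of update $k$ takes place at time $k^-$. Step 4 is spread uniformly over $[k^-,k]$: at time $k^-+\sigma(k-k^-)$, with $0\le\sigma\le1$, the weight $\sigma a_j$ has been converted from the value $u_j$ to the value $2f^{(s,q)}-u_j$, and $z^{(s)}$ has moved by $-2\sigma d$. Emitted parcels persist until they are merged, possibly for the whole cycle. The replay is consistent because $\delta_s(q,k)\le k^-$, so that a parcel is merged only after it has been completely emitted.

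Let $\mathcal P_e(t)$ be the family of all parcels of link $e$ at time $t$. We regard $f^{(s,q)}$ as a function of time, constant on each interval $(k^-,k)$ for which it is defined.

\begin{lemma}\label{lem:energy}
Let $V_e^0$ and $V_e^1$ be the averages over $t\in[0,T]$ of $\sum w\|u-\bar r_e\|^2$, where the sum runs over the parcels of $\mathcal P_e(t)$ with index $j=0$ and with index $j\ge1$, respectively. In every execution,
\[
\sum_e\bigl(V_e^0+V_e^1\bigr)\le\|r^0\|^2-\|\bar r\|^2.
\]
\end{lemma}
\begin{proof}
We claim that, at all times,
\begin{equation}\label{eq:inv}
\sum_{\mathcal P_e(t)}w=1,\qquad
\sum_{\mathcal P_e(t)}wu=r_e(z(t)),\qquad
\sum_e\sum_{\mathcal P_e(t)}w\|u\|^2\le\|r^0\|^2.
\end{equation}
This holds at $t=0$, since $2(\frac14+L\cdot\frac1{4L})=1$, and it is preserved by merging. Consider the conversion of a fraction $\sigma$ of an update of $s$. It preserves the weights. It changes the content of link $\{s,q\}$ by
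\[
2\sigma\bigl(a^{(s,q)}f^{(s,q)}-g^{(s,q)}\bigr)=-2\sigma B^{(s,q)}d,
\]
which is also the change that it causes in $r_e(z(t))$. Both changes are zero if $a^{(s,q)}=0$. Since $\|2f-u\|^2-\|u\|^2=4\operatorname{Re}f^\hc(f-u)$, it changes the total energy by
\[
-4\sigma\operatorname{Re}\sum_{q:\,a^{(s,q)}>0}\bigl(f^{(s,q)}\bigr)^\hc B^{(s,q)}d,
\]
which vanishes by~\eqref{eq:normal}. This proves~\eqref{eq:inv}.

By~\eqref{eq:avg}, $\bar r_e$ is the time average of $r_e(z(t))$. Expanding the squares and using the first two identities in~\eqref{eq:inv}, we find that $\sum_e(V_e^0+V_e^1)$ is the time average of the total energy minus $\|\bar r\|^2$.
\end{proof}

\begin{lemma}\label{lem:steady}
Let $e=\{s,q\}$ be a link that is not late, and let $j\in\{1,\ldots,L\}$ be defined by $2\tau_e\le2^j<4\tau_e$. There is an instant $o_s\le\tau_e$ of $s$ such that the updates of $s$ which use a message from $q$ are exactly those with $k^-\ge o_s$. In all of them, $a_j=(k-k^-)\nu_j$ on this link. The same holds with $s$ and $q$ exchanged.
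\end{lemma}
\begin{proof}
The index $j$ exists because $2\le2\tau_e\le T$. An update that uses no message has $k\le\tau_e<T$. Since $\delta_s(q,\cdot)$ is nondecreasing, this gives $o_s$, and likewise $o_q$.

We prove the statement on $a_j$ for both ends together, by induction on $k$. Consider an update $k$ of $s$ with $\delta:=\delta_s(q,k)\ge0$. As $\delta\le k^-<k$, the induction hypothesis covers all earlier withdrawals of $s$ and all emissions of $q$ up to instant $\delta$. After step 1, buffer $j$ therefore has weight
\[
w_j=\frac1{4L}+\nu_j\max\{\delta-o_q,0\}-\nu_j(k^--o_s).
\]
We have $1/(4L)=2^j\nu_j\ge2\tau_e\nu_j$, $\delta\ge k-\tau_e$, $o_q\le\tau_e$ and $o_s\ge0$. Hence $w_j\ge(k-k^-)\nu_j$, as required.
\end{proof}

Let $\tau'$ be obtained from the delays $\tau$ of the cycle by replacing those of the late links by $0$, and put
\[
K:=5+780\,\frac{L\,\Lambda(\tau')^2}{T^2}.
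\]

\begin{proposition}\label{prop:test}
Let $v\in Z_0$ satisfy $B^{(s,q)}v^{(s)}=B^{(q,s)}v^{(q)}=0$ on every late link $\{s,q\}$. Then
\[
\bigl|\bar r^{\,\hc}\,r(v)\bigr|^2\le K\,\bigl(\|r^0\|^2-\|\bar r\|^2\bigr)\,\|r(v)\|^2.
\]
\end{proposition}
\begin{proof}
All integrals below are over $[T/2,T]$. The function $\chi(t):=-(\pi/T)\sin(2\pi t/T)$ vanishes at both ends of this interval, and
\[
\int\chi=1,\qquad\int\chi^2=\frac{\pi^2}{4T},\qquad\int(\chi')^2=\frac{\pi^4}{T^3}.
\]
Let $e=\{s,q\}$, $s<q$, be a link that is not late. By Lemma~\ref{lem:steady}, $f^{(s,q)}$ and $f^{(q,s)}$ are defined almost everywhere on $[T/2,T]$. Set
\[
F_e^\pm:=\frac12\int\chi\,\bigl(f^{(s,q)}\pm f^{(q,s)}\bigr).
\]

\emph{Estimate of $F_e^+$.} During an update of $s$ with $k^-\ge o_s$, the weight $\frac14$ of buffer $0$ passes uniformly from the value $u_0$ to the value $2f^{(s,q)}-u_0$. Its contribution to $TV_e^0$ is
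\[
\frac{k-k^-}{8}\Bigl(\|u_0-\bar r_e\|^2+\|2f^{(s,q)}-u_0-\bar r_e\|^2\Bigr)\ge\frac{k-k^-}{4}\,\|f^{(s,q)}-\bar r_e\|^2.
\]
Summing over the updates of both ends gives
\[
\int\Bigl(\|f^{(s,q)}-\bar r_e\|^2+\|f^{(q,s)}-\bar r_e\|^2\Bigr)\le4TV_e^0.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:plus}
\|F_e^+-\bar r_e\|^2\le\frac{\pi^2}{4T}\cdot\frac12\cdot4TV_e^0=\frac{\pi^2}{2}V_e^0.
\end{equation}

\emph{Estimate of $F_e^-$.} Let $j$ be the channel of Lemma~\ref{lem:steady}. Give the sign $+$ to the parcels of this channel that are in the buffer of $q$ or destined for it, and the sign $-$ to the others. Put
\[
\Pi(t):=\sum\pm\,w\,(u-\bar r_e),
\]
the sum running over the parcels of channel $j$ in $\mathcal P_e(t)$. Only parcels of the same sign are ever merged, so $\Pi$ is continuous and piecewise affine.

After time $T/2$, process $s$ converts weight at the constant speed $\nu_j$, from the sign $-$ and the value $u_j$ to the sign $+$ and the value $2f^{(s,q)}-u_j$. It thus contributes
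\[
\nu_j(u_j-\bar r_e)+\nu_j\bigl(2f^{(s,q)}-u_j-\bar r_e\bigr)=2\nu_j\bigl(f^{(s,q)}-\bar r_e\bigr)
\]
to $\Pi'$. Likewise, $q$ contributes $-2\nu_j(f^{(q,s)}-\bar r_e)$. Hence $\Pi'=2\nu_j(f^{(s,q)}-f^{(q,s)})$ almost everywhere on $[T/2,T]$, and an integration by parts gives
\[
F_e^-=-\frac1{4\nu_j}\int\chi'\,\Pi.
\]
The channel has total weight $1/(2L)$, so $\int\|\Pi\|^2\le TV_e^1/(2L)$ by the Cauchy--Schwarz inequality. Since $1/(4\nu_j)=2^jL\le4L\tau_e$, we obtain
\begin{equation}\label{eq:minus}
\|F_e^-\|^2\le16L^2\tau_e^2\cdot\frac{\pi^4}{T^3}\cdot\frac{TV_e^1}{2L}=\frac{8\pi^4L}{T^2}\,\tau_e^2\,V_e^1.
\end{equation}

\emph{Conclusion.} In an update that ends after $T/2$, the equality $a^{(s,q)}=0$ can only occur on a late link, so $v^{(s)}$ is admissible. Multiply~\eqref{eq:normal} by $\chi$, integrate, and sum over $s$. The late links contribute nothing, and we get
\[
\sum_{e\text{ not late}}\Bigl((F_e^+)^\hc r_e(v)+(F_e^-)^\hc r_e^-(v)\Bigr)=0.
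\]
As $r_e(v)=0$ on the late links, it follows that
\[
\bar r^{\,\hc}\,r(v)=\sum_{e\text{ not late}}\Bigl((\bar r_e-F_e^+)^\hc r_e(v)-(F_e^-)^\hc r_e^-(v)\Bigr).
\]
By~\eqref{eq:plus}, \eqref{eq:minus} and Lemma~\ref{lem:basic} applied to $\tau'$,
\[
\begin{aligned}
\bigl|\bar r^{\,\hc}\,r(v)\bigr|
&\le\biggl[\Bigl(\frac{\pi^2}2\sum_eV_e^0\Bigr)^{1/2}+\Lambda(\tau')\Bigl(\frac{8\pi^4L}{T^2}\sum_eV_e^1\Bigr)^{1/2}\biggr]\|r(v)\|\\
&\le\Bigl(\frac{\pi^2}2+\frac{8\pi^4L\,\Lambda(\tau')^2}{T^2}\Bigr)^{1/2}\Bigl(\sum_e(V_e^0+V_e^1)\Bigr)^{1/2}\|r(v)\|.
\end{aligned}
\]
Lemma~\ref{lem:energy} and the bounds $\pi^2/2<5$ and $8\pi^4<780$ finish the proof.
\end{proof}

\begin{theorem}\label{theo:main}
Let $A$ have full column rank, let $b$ lie in its range, and let $z^0\in Z$. In every execution of a cycle of length $T=2^L$, we have $\|\bar r\|\le\|r^0\|$. If no link is late, then
\begin{equation}\label{eq:main}
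\|\bar r\|^2\le\Bigl(1-\frac1{6+780\,L\,\Lambda(\tau)^2/T^2}\Bigr)\|r^0\|^2,
\end{equation}
where $\tau$ lists the delays of that execution. More generally, in every execution,
\begin{equation}\label{eq:gap}
\|\bar r\|^2-\omega^2\le\frac{K}{K+1}\bigl(\|r^0\|^2-\omega^2\bigr),
\end{equation}
where $\omega$ is the minimum of $\|r(z)\|$ over the $z\in Z$ such that $B^{(s,q)}z^{(s)}=B^{(s,q)}\bar z^{(s)}$ at both ends of every late link.
\end{theorem}
\begin{proof}
The first claim follows from Lemma~\ref{lem:energy}. Let $z^\dagger$ attain $\omega$, and put $v:=\bar z-z^\dagger$. This vector satisfies the hypothesis of Proposition~\ref{prop:test}. By minimality, $r(z^\dagger)$ is orthogonal to $r(v)$, so that
\[
\bar r^{\,\hc}\,r(v)=\|r(v)\|^2=\|\bar r\|^2-\omega^2.
\]
Proposition~\ref{prop:test} then gives $\|\bar r\|^2-\omega^2\le K(\|r^0\|^2-\|\bar r\|^2)$, which is~\eqref{eq:gap}. If no link is late, then $z^\dagger=z^*$, $\omega=0$ and $\tau'=\tau$, and we obtain~\eqref{eq:main}.
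\end{proof}

\begin{remark}
Inequality~\eqref{eq:gap} shows that a stalled link does not stop the rest of the computation. If some links stay silent in both directions, their interface values do not move. As long as no other link is late, $\omega$ is the same in every cycle, and the iterates approach the best point compatible with these frozen values.
\end{remark}

Consider now a sequence of cycles of lengths $2^{L_1},2^{L_2},\ldots$, fixed in advance. Let $z^i$ be the result of cycle $i$, and let $x^i$ be its $x$-component.

\begin{corollary}\label{cor:conv}
If the sum of $1/L_i$ over the cycles without a late link is infinite, then $x^i\to x^*$. This holds in each of the following cases.
\begin{enumerate}
\item All cycles have the same length, and infinitely many of them have no late link.
\item $L_i=i$, and the delays at time $t$ are at most $t/4$ for all large $t$, where $t$ is counted from the start of the computation.
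\end{enumerate}
\end{corollary}
\begin{proof}
Let $\Lambda_1$ be the value of $\Lambda$ for unit delays. In a cycle without a late link, $\Lambda(\tau)\le T\Lambda_1/2$, so the factor in~\eqref{eq:main} is at most $1-1/(6+195L_i\Lambda_1^2)$. The other cycles do not increase the residual. Hence $r(z^i)\to0$, and Lemma~\ref{lem:basic} gives $x^i\to x^*$. In the second case, cycle $i$ ends before time $2^{i+1}$, so its delays are at most $2^{i-1}$ for large $i$.
\end{proof}

\begin{corollary}\label{cor:time}
Let $\Lambda_*\ge2$ and $0<\varepsilon\le1/2$. Let $T_*=2^L$, $L\ge1$, be the smallest power of two with $2^L\ge2\Lambda_*\sqrt L$. Suppose that the delays satisfy $\Lambda(\tau)\le\Lambda_*$ in every cycle of length $T_*$.
\begin{enumerate}
\item With cycles of length $T_*$, the norm of the interface residual is reduced by the factor $\varepsilon$ within
\[
t_*:=\lceil402\ln(1/\varepsilon)\rceil\,T_*=O\bigl(\Lambda_*\sqrt{\log\Lambda_*}\,\log(1/\varepsilon)\bigr)\quad\text{ticks}.
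\]
\item Run instead stages $i=1,2,\ldots$, where stage $i$ consists of $2^{i-l}$ cycles of length $2^l$ for each $l=1,\ldots,i$. This method has no parameter, and it achieves the same reduction within $O(t_*\log t_*)$ ticks.
\end{enumerate}
\end{corollary}
\begin{proof}
In a cycle of length $T_*$ we have $\tau_{\max}\le\Lambda_*\le T_*/2$. Thus no link is late, and the factor in~\eqref{eq:main} is at most $1-1/201$. This gives the first claim. For the second, the first stage with $2^i\ge t_*$ contains at least $t_*/T_*$ cycles of length $T_*$, and it ends before time $2i\,2^i$. No other cycle increases the residual.
\end{proof}

The second sequence follows the idea of the universal restart strategy of~\cite{LSZ}. It needs no comparison of residuals, and hence no global communication, because a cycle of the wrong length never increases the residual.

\subsection{Optimality}

The next theorem applies to methods that know $A$ and the whole execution in advance, and that may send messages of any size. As in~\cite{Scaman,EHM}, the obstruction is the time that information needs to travel along a shortest path. Ticks are here counted from the start of the computation.

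\begin{theorem}\label{theo:lower}
Let the processes be the vertices of a connected graph whose edges carry integers $\tau_e\ge1$. Let $\ell>0$ be the distance between two processes for the edge lengths $\tau_e$, and let $0<\gamma\le1/\tau_{\max}$. There exist
\begin{itemize}
\item a nonsingular matrix $A$, with one unknown per process and couplings only along edges, such that $\Lambda(\tau)\le4/\gamma$,
\item an execution in which every process updates at every tick and the delay on each edge $e$ never exceeds $\tau_e$,
\end{itemize}
with the following property. Consider any deterministic method that communicates along the edges, and in which each process initially knows only its own entry of $b$. For every tick $k<\ell$, there is $b\ne0$ for which the approximation $x$ at that tick satisfies
\[
\|b-Ax\|\ge\sqrt\gamma\,e^{-\gamma\ell}\,\|b\|.
\]
\end{theorem}
\begin{proof}
Number the processes on a shortest path between the two given ones as $1,\ldots,N+1$. Let $\tau_i$ be the length of the edge $\{i,i+1\}$, put $\tau_{N+1}:=\tau_N$, and let $\theta_i:=1/(1+\gamma\tau_i)$. Define
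\[
(Ax)_1:=x_1,\qquad (Ax)_{i+1}:=\theta_i^{-1}\sqrt{\tau_{i+1}/\tau_i}\;x_{i+1}-x_i\quad(1\le i\le N),
\]
and let $A$ act as the identity on the other unknowns. Then $A$ is nonsingular and $\beta=1$.

For any $x$, put $y_i:=\sqrt{\tau_i}\,x_i$ and $\eta:=Ax$. Then $y_{i+1}=\theta_i(y_i+\sqrt{\tau_i}\,\eta_{i+1})$. By the Cauchy--Schwarz inequality,
\[
|y_{i+1}|^2\le\theta_i^2(1+\gamma\tau_i)\bigl(|y_i|^2+|\eta_{i+1}|^2/\gamma\bigr)\le\theta_i|y_i|^2+|\eta_{i+1}|^2/\gamma.
\]
We sum these inequalities, using $|y_1|^2\le|\eta_1|^2/\gamma$ and $1-\theta_i\ge\gamma\tau_i/2$, and obtain
\begin{equation}\label{eq:chain}
|y_{N+1}|^2+\frac\gamma2\sum_{i=1}^N\tau_i^2|x_i|^2\le\frac{\|Ax\|^2}{\gamma}.
\end{equation}
In particular $\|D_\tau A^{-1}\|\le\sqrt2/\gamma$, so that $\Lambda(\tau)\le(1+2\sqrt2)/\gamma\le4/\gamma$.

Let $\ell_s$ be the distance from process $1$ to process $s$. On each edge $e=\{s,q\}$, take
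\[
\delta_s(q,k):=\begin{cases}\ell_q-1&\text{if }\ell_q<k<\ell_q+\tau_e,\\ k-1&\text{otherwise.}\end{cases}
\]
The delay is then at most $\tau_e$. Compare the two right-hand sides with $b_1=\pm1$ and all other entries zero. If $k<\ell_s$, then $k<\ell_q+\tau_e$, and hence $\delta_s(q,k)<\ell_q$, for every edge $e=\{s,q\}$. By induction on $k$, the state of each process $s$ at the ticks $k<\ell_s$ is the same for both signs.

At a tick $k<\ell$, process $N+1$ therefore gives the same approximation in both cases. The exact values of $y_{N+1}$ are $\pm\sqrt{\tau_1}\prod_{i\le N}\theta_i$, and their modulus is at least $e^{-\gamma\ell}$. For one of the two signs, the error in $y_{N+1}$ is thus at least $e^{-\gamma\ell}$. Applying~\eqref{eq:chain} to $x-x^*$ concludes the proof.
\end{proof}

\begin{remark}
Put $\varepsilon:=\sqrt\gamma\,e^{-\gamma\ell}$ and $\Lambda_*:=4/\gamma$. If $\ell$ is so large that $\varepsilon\le\gamma$, then a relative residual below $\varepsilon$ requires at least $\ell\ge\frac18\Lambda_*\ln(1/\varepsilon)$ ticks. The first bound of Corollary~\ref{cor:time} exceeds this by a factor $O(\sqrt{\log\Lambda_*})$. Moreover, the execution above slows each direction of each edge only once. This is why Definition~\ref{def:exec} uses the largest delay of each link in a cycle, and not its mean over time.
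\end{remark}

\section{Implementation aspects}\label{sec:impl}

Algorithm~\ref{algo:async} realizes Definition~\ref{def:exec} without any blocking operation. A message read in one pass of the loop is used in the next pass, which ensures $\delta_s(q,k)\le k^-$. Messages carry the number of their cycle, and an update ignores those of other cycles.

\begin{algorithm}[htbp]
\caption{Asynchronous alternating method on process $s$}
\label{algo:async}
\begin{algorithmic}[1]
\STATE choose $z^{(s)}\in Z^{(s)}$, open the first cycle, and set stored := nothing
\LOOP
  \STATE fresh := most recent message delivered so far from each neighbor
  \STATE $t$ := reading of the clock
  \WHILE{the current cycle ends at or before $t$}
    \STATE perform the update $T$ of this cycle with the stored messages
    \STATE $z^{(s)}$ := $\bar z^{(s)}$
    \STATE open the next cycle, with empty buffers, zero totals and $k^-:=0$
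  \ENDWHILE
  \STATE $k$ := $t$ minus the starting time of the current cycle
  \IF{$k>k^-$}
    \STATE perform the update $k$ with the stored messages, and set $k^-:=k$
  \ENDIF
  \STATE post the messages stamped $k$, without blocking
  \STATE stored := fresh
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Each update adds $(k-k^-)(z^{(s)}-d)/T$ to the average $\bar z^{(s)}$ before it modifies $z^{(s)}$. The local part of the result of a cycle is available in the first pass after its end. Suppose that a pass takes at most $t_s$ ticks on process $s$, and that a message needs at most $t_e$ ticks on the link $e=\{s,q\}$. Then $\tau_e\le2(t_s+t_q)+t_e$, up to the rounding of the clock. None of these numbers is used by the algorithm.

Since messages contain running totals, a new message may overwrite an old one, as in usual asynchronous codes. A message holds $L+1$ interface vectors, $L$ weights and a stamp, and a process stores $O(L)$ interface vectors per link. The time bounds above are expressed in the delays that these longer messages actually experience. Once a neighbor has been heard from, its weight $a^{(s,q)}$ lies in $[\frac14,\frac34]$. After all neighbors have been heard from, the local problems~\eqref{eq:lsq} are therefore spectrally equivalent to a fixed one within a factor $3$.

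Theorem~\ref{theo:main} also gives a reliable stopping test. Each process learns the values $r_e(z^i)$ on its links from the messages of cycle $i+1$, so $\|r(z^i)\|$ can be formed by a non-blocking reduction. However late this reduction completes, it certifies
\[
\|b-Ax^{i'}\|\le\beta\,\|r(z^i)\|\qquad\forall i'\ge i.
\]

\section{Applications}\label{sec:app}

\subsection{Non-Hermitian positive definite systems}

Applied directly to $A=H+S$, the bound~\eqref{eq:crude} involves $\kappa(A)$. The square root of $\kappa(H)$ that characterizes HSS is recovered when a sparse, possibly rectangular, factorization $H=G^\hc G$ is available. Standard discretizations of diffusion terms provide one. For $\alpha>0$, we apply the method to
\begin{equation}\label{eq:aug}
\mathcal A_\alpha\begin{bmatrix}p\\x\end{bmatrix}=\begin{bmatrix}0\\b\end{bmatrix},
\qquad
\mathcal A_\alpha:=\begin{bmatrix}\alpha I&-\sqrt\alpha\,G\\ \sqrt\alpha\,G^\hc&S\end{bmatrix}.
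\end{equation}
Saddle point forms with this sign convention are familiar in the theory of HSS~\cite{BG}.

\begin{proposition}\label{prop:hss}
Let $H=G^\hc G$ be positive definite. For every $\alpha>0$, the matrix $\mathcal A_\alpha$ is nonsingular and the $x$-component of the solution of~\eqref{eq:aug} solves~\eqref{eq:ls}. If $\alpha\le\lambda_{\min}(H)$, then
\[
\|\mathcal A_\alpha^{-1}\|\le\frac4\alpha,
\qquad
\kappa(\mathcal A_\alpha)\le4\Bigl(1+\sqrt{\|H\|/\alpha}+\|S\|/\alpha\Bigr).
\]
\end{proposition}
\begin{proof}
Eliminating $p=Gx/\sqrt\alpha$ gives $(H+S)x=b$, and $H+S$ is nonsingular. Let now $y=(p,x)$ be arbitrary, and put $\eta:=\|\mathcal A_\alpha y\|/\alpha$. Since $\operatorname{Re}y^\hc\mathcal A_\alpha y=\alpha\|p\|^2$, we have $\|p\|^2\le\eta\|y\|$. The first block row gives
\[
\alpha\|x\|\le\sqrt\alpha\,\|Gx\|\le\alpha\|p\|+\alpha\eta.
\]
Hence $\|y\|^2\le3\|p\|^2+2\eta^2\le3\eta\|y\|+2\eta^2$, and so $\|y\|\le4\eta$. Finally, $\|\mathcal A_\alpha\|\le\alpha+\sqrt{\alpha\|H\|}+\|S\|$.
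\end{proof}

Theorem~\ref{theo:main} and Corollary~\ref{cor:conv} thus hold for every $\alpha>0$. For $\alpha=\lambda_{\min}(H)$ and a bounded number of copies per unknown, \eqref{eq:crude} becomes
\[
\Lambda(\tau)=O\Bigl(\tau_{\max}\Bigl(\sqrt{\kappa(H)}+\frac{\|S\|}{\lambda_{\min}(H)}\Bigr)\Bigr).
\]
The second term is absent from the outer iteration count of HSS, where it is hidden in the solves with $\alpha I+S$. A count of the same form was obtained for a synchronous explicit method by Chen and Wei~\cite{CW}.

\subsection{The 3D convection-diffusion problem}

The first test case of~\cite{GZM} is $-\Delta u+c\cdot\nabla u=f$ on the unit cube, with a constant vector $c\in\mathbb R^3$, Dirichlet conditions and centered differences. Let the grid have $N^3$ interior points, $N\ge2$, and put $h:=1/(N+1)$. Let $\partial_k$ be the undivided difference in direction $k$, which maps $N$ values, extended by zero, to $N+1$ values. After multiplication by $h^2$, the matrix is $A=G^\tr G+S$, where
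\[
Gx=(\partial_1x,\partial_2x,\partial_3x),\qquad\|Sx\|\le h\|c\|\,\|Gx\|,\qquad\lambda_{\min}(G^\tr G)\ge h^2.
\]
We take $\alpha=h^2$ in~\eqref{eq:aug} and divide by $h$. As in first-order system least squares~\cite{CMM}, we also append the redundant equations $\mathcal Cp=0$, where $\mathcal Cp:=(\partial_kp_l-\partial_lp_k)_{k<l}$ is the discrete curl. Since $\mathcal CG=0$, this gives a consistent system of full column rank,
\begin{equation}\label{eq:fosls}
\mathcal B\begin{bmatrix}p\\x\end{bmatrix}=\begin{bmatrix}0\\b/h\\0\end{bmatrix},
\qquad
\mathcal B:=\begin{bmatrix}hI&-G\\G^\tr&S/h\\\mathcal C&0\end{bmatrix}.
\end{equation}

\begin{corollary}\label{cor:cd}
There is an absolute constant $C$ such that, for every distribution of~\eqref{eq:fosls} over the processes and all delays $\tau$,
\[
\Lambda(\tau)\le C\,(1+\|c\|)^2\,N\,\bar\tau,
\qquad
\bar\tau:=\Bigl(\frac1{N^3}\sum_i(D_\tau)_{i,i}^3\Bigr)^{1/3}.
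\]
\end{corollary}
\begin{proof}
Below, $C$ denotes absolute constants. Let $y=(p,x)$ and $\eta:=\|\mathcal By\|$. Proposition~\ref{prop:hss} gives $h\|y\|\le4\eta$. The three block rows then give, in turn,
\[
\|Gx\|\le5\eta,\qquad\|G^\tr p\|\le(1+5\|c\|)\eta,\qquad\|\mathcal Cp\|\le\eta.
\]
Differences in distinct directions commute, so $(\partial_k^\tr p_k)^\hc(\partial_l^\tr p_l)=(\partial_lp_k)^\hc(\partial_kp_l)$ for $k\ne l$. It follows that
\[
\|G^\tr p\|^2+\|\mathcal Cp\|^2=\sum_k\|\partial_k^\tr p_k\|^2+\sum_{k\ne l}\|\partial_lp_k\|^2.
\]
The right-hand side contains all differences between adjacent values of each $p_k$.

On a box with $N$ or $N+1$ points in each direction, the Sobolev embedding $H^1\subset L^6$, applied to the trilinear interpolant of a grid function $v$, gives $\|v\|_6\le C(\|\nabla v\|+h\|v\|)$. Here $\nabla v$ lists the differences between adjacent values, and all norms are unscaled sequence norms. Applying this to $x$, $p_1$, $p_2$ and $p_3$ yields $\|y\|_6\le C(1+\|c\|)\eta$. By H\"older's inequality,
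\[
\|D_\tau y\|\le N\bar\tau\,\|y\|_6\le C(1+\|c\|)\,N\bar\tau\,\|\mathcal By\|.
\]
This bounds $\|D_\tau\mathcal B^+\|$. Finally, $\beta\le\|\mathcal B\|\le C(1+\|c\|)$, and $\tau_{\max}\le N\bar\tau$ because every link carries at least one unknown.
\end{proof}

Fix $c$, and suppose that $\bar\tau\le\bar\tau_*$ in every cycle. By Corollary~\ref{cor:time}, the solution time is then of order $N\bar\tau_*$ up to logarithmic factors. No bound on the mesh P\'eclet number is used. For instance, with one grid cell per process, a process that is $N$ times slower than the others changes this estimate only by a constant factor, and it may be a different process in each cycle. A synchronous method would be slowed down by the factor $N$.

For comparison, the diagonal scheme of~\cite{GZM} without delays has the iteration matrix $(I-A/\alpha)(I-A/(\alpha+6))$. Since $A$ has an eigenvalue of size $O(h^2)$, that scheme needs at least of the order of $N^2$ iterations in the worst case, in the range $\alpha\ge6$ covered by its theory.

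\section{Conclusion}\label{sec:con}

Alternating iterations can be run without waiting on every nonsingular linear system. In the method given here, no pattern of delays increases the interface residual between restarts. Each cycle without a late link contracts it at a rate set by the delays of that cycle, weighted link by link. For delays that keep $\Lambda$ bounded, the resulting time is optimal in the worst case up to logarithmic factors, and no knowledge of the spectrum or of the delays is required.

Three questions remain open: whether the factor $\sqrt{\log\Lambda}$ and the logarithmic message length can be removed, whether the common clock can be dispensed with, and whether $\sqrt{\kappa(H)}$ can be reached in this setting without a factorization of $H$. The results are theoretical. The constants have not been optimized, and no parallel experiment has been carried out.

\end{document}
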